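# Polynomial-Time Estimation of Markov Densities and the Role of Graph Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence is a basic tool against the curse of dimensionality in density estimation. On general undirected graphs it is usually exploited through a factorization over cliques, which can fail when the density has zeros. We ask which rates can be attained efficiently when only the Markov property and Lipschitz continuity are assumed. On a graph of degeneracy $D$, we give a polynomial-time estimator with error $\tilde O(n^{-1/(2D+2)})$. We also prove that, on every such graph, no efficient statistical query algorithm attains the rate $n^{-1/(D/4+2)}$. For non-complete graphs that are $\Delta$-regular and $\Delta$-connected, we obtain matching bounds of order $n^{-1/(\Delta+2)}$, up to logarithms. In particular, efficient statistical query algorithms suffer from the curse of dimensionality on graphs whose minimax rate is dimension-free.

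## 1 Introduction

Undirected graphical models are a standard description of structure in multivariate data (Lauritzen, 1996). Let the coordinates of $X\in[0,1]^d$ be indexed by the vertices of a graph $G$. The density of $X$ is *Markov* to $G$ if $X_A\perp\!\!\!\perp X_{A'}\mid X_S$ whenever $S$ separates $A$ from $A'$. An unstructured Lipschitz density can be estimated in $L^1$ only at the rate $n^{-1/(d+2)}$. One would like to know which graph parameter replaces $d$ when the density is Markov and the estimator has to be efficient.

For positive densities, the Hammersley–Clifford theorem turns the Markov property into a factorization over cliques. With zeros, no such factorization need exist (Moussouris, 1974). Zeros occur whenever some combinations of values are impossible, and we allow them to be arbitrary.

Earlier estimation results are of three kinds. The first restricts the graph to a tree or forest (Liu et al., 2011; Györfi et al., 2023). The second assumes positivity or a factorization (Stone, 1994; Vandermeulen et al., 2024b; Kwon et al., 2025). For Lipschitz densities bounded away from zero, Vandermeulen et al. (2024b) obtain the optimal rate $\tilde O(n^{-1/(\omega+2)})$, where $\omega$ is the clique number. Their estimator is intractable, and they ask whether neural networks with a tractable loss or algorithm can attain this rate. The third kind assumes only the Markov property and Lipschitz continuity. Here Vandermeulen et al. (2024a) replace $d$ by the *resilience* of the graph, which still grows like $\sqrt d$ on the square grid.

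Computational lower bounds are known for learning an unknown graph, where a parity can be hidden in a large clique (Bresler et al., 2014). That construction does not apply to a known graph with small cliques.

We show that, in the statistical query model, the effective dimension of efficient estimation is the degeneracy of the graph, up to universal constant factors. Our estimator learns one conditional density at a time. It conditions on a large neighbourhood by reweighting the data with the conditionals already learned. This gives the rate $\tilde O(n^{-1/5})$ on square grids and $\tilde O(n^{-1/10})$ on all planar graphs, from ordinary samples and in polynomial time. A second estimator gives the exact query exponent for many regular graphs, and attains the clique rate efficiently for densities bounded away from zero. The lower bound hides a constraint satisfaction problem in the zeros of the density.

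## 2 Markov Densities and Statistical Queries

Throughout, $G$ has vertex set $V$, with $|V|=d$, and at least one edge. We write $N(v)$ for the neighbours of $v$, and $N[v]=N(v)\cup\{v\}$. The marginal of a density $p$ on $A$ is $p_A$. The marginals omitting one or two coordinates are $p_{-v}$ and $p_{-uv}$.

Let $\mathcal P(G,L)$ be the class of densities on $[0,1]^V$ that are Markov to $G$ and satisfy $|p(x)-p(y)|\le L\|x-y\|_\infty$. These densities and their marginals are $L$-Lipschitz and bounded by $B=1+L$. By continuity, conditional independence identities hold at every point. In particular,

$$p\,p_{N(v)}=p_{-v}\,p_{N[v]},\qquad p\,p_{-uu'}=p_{-u}\,p_{-u'}\quad(u\ne u'\text{ non-adjacent}).\tag{1}$$

Both $G$ and $L$ are known. The *risk* of an estimator is $\sup_{p\in\mathcal P(G,L)}\mathbb E\|\hat p-p\|_1$. Our estimates are nonnegative functions, and normalizing them at most doubles the error. Unless stated otherwise, $G$ and $L$ are fixed, constants may depend on them, and "polynomial" means polynomial in $n$. The notation $\tilde O$ hides powers of $\log n$. Arithmetic operations and logarithms have unit cost.

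Besides the clique number $\omega$ and the maximum degree $\Delta$, we use three graph parameters.

- The *degeneracy* $D$ is the largest minimum degree of a subgraph.
- $r$ is the largest chromatic number of the subgraph induced by a neighbourhood $N(v)$.
- $\kappa$ is the largest integer for which $G$ has a $\kappa$-connected subgraph. Such a subgraph has more than $\kappa$ vertices and stays connected when fewer than $\kappa$ are deleted.

Greedy colouring uses at most $D+1$ colours, so $1\le r\le D$. Triangle-free graphs have $r=1$. Also $\kappa\le D\le\Delta$, and the following classical result gives $\kappa>D/4$.

**Lemma 1 [Highly connected subgraphs (Mader, 1972; Diestel, 2017, Theorem 1.4.3)]**
*For every integer $j\ge1$, a graph of average degree at least $4j$ has a $(j+1)$-connected subgraph.*

We measure efficiency in the statistical query model (Kearns, 1998; Feldman et al., 2017). An algorithm adaptively submits functions $\phi:[0,1]^V\to[0,1]$. The oracle $\mathrm{VSTAT}(n)$ may return any number within

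$$\max\Big\{1/n,\ \sqrt{\mathbb E\phi\,(1-\mathbb E\phi)/n}\Big\}$$

of $\mathbb E\phi$. The risk is then also maximized over valid oracles. The *query exponent* $\mathsf e(G)$ is the infimum of all $a>0$ such that polynomially many queries to $\mathrm{VSTAT}(n)$ suffice for risk $O(n^{-1/a})$.

Our estimators submit their queries in a fixed number of rounds. They need only answers in $[0,1]$ that satisfy, conditionally on earlier rounds,

$$\mathbb E\,|\text{answer}-\mathbb E\phi|\le\sqrt{\mathbb E\phi/m}+1/m.\tag{2}$$

Clipped $\mathrm{VSTAT}(n)$ answers satisfy (2) with $m=n$. So do empirical means, if $n$ observations are split into one batch of size $m$ per round. Every upper bound below therefore holds both for queries and for samples.

A *kernel* at $v$ is a nonnegative function of $z_{N[v]}$ that integrates to one in $z_v$. To *normalize* a nonnegative function of $z_{N[v]}$, divide it by its integral in $z_v$, using the constant $1$ where this integral vanishes. Let $f_v$ be the normalization of $p_{N[v]}$. For any kernel $\hat f_v$, put

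$$\operatorname{err}(\hat f_v)=\int p_{N(v)}\,|\hat f_v-f_v|.$$

Suppose that $U\subseteq V$ is partitioned into $h\ge1$ independent sets $I_1,\dots,I_h$, some possibly empty. A *Gibbs scan* starts at $x$ and resamples the coordinates in $I_1$, then those in $I_2$, and so on. Its transition density is

$$W(x,y_U)=\prod_{j=1}^h\prod_{v\in I_j}f_v(z^{(j)}),\tag{3}$$

where $z^{(j)}$ agrees with $y$ on $I_1\cup\dots\cup I_j$ and with $x$ elsewhere. Define $\hat W$ in the same way from kernels $\hat f_v$.

**Lemma 2 [Properties of a Gibbs scan]**
*Let $p\in\mathcal P(G,L)$, $X\sim p$, and $Y_U\sim W(X,\cdot)$.*

*i. The vector $(X_{V\setminus U},Y_U)$ has density $p$.*

*ii. $\mathbb E\,W(X,Y_U)^{1/h}\le B$.*

*iii. $\iint p(x)\,|\hat W-W|\,dx\,dy_U\le\sum_{v\in U}\operatorname{err}(\hat f_v)$.*

*iv. If $\hat f_v$ is the normalization of $\hat g\ge0$, then $\operatorname{err}(\hat f_v)\le2\|\hat g-p_{N[v]}\|_1$.*

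The order of the moment in (ii) depends on the number of colours and not on $|U|$. This is what removes the dimension from our exponents. The scan starts at a data point, so it does not need to mix.

## 3 Rates of Efficient Estimation

### 3.1 General results

**Theorem 3 [The query exponent]**
*For every graph $G$ and every $L\ge8d^2$,*

$$\kappa+2\ \le\ \mathsf e(G)\ \le\ 2+\min\big\{D+r,\ \max(\Delta,\omega)\big\}.$$

*The upper bound is attained in polynomial time, up to logarithmic factors in the risk. In particular:*

*1) Every graph satisfies $D/4+2<\mathsf e(G)\le2D+2$.*

*2) If $G$ is triangle-free and $\kappa=D$, then $D+2\le\mathsf e(G)\le D+3$.*

*3) If $G$ is $\Delta$-regular, $\Delta$-connected and not complete, then $\mathsf e(G)=\Delta+2$.*

The next three subsections give the two estimators and the lower bound. All proofs are in the Appendix. The upper bounds hold for every $L$. The lower bound needs some condition on $L$, because $L<1$ forces $p\ge1-L$.

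### 3.2 Estimation by Gibbs scans

Divide each axis into $k=2^J$ equal intervals. For $A\subseteq V$, let $H(x_A,y_A)$ equal $k^{|A|}$ if $x_A$ and $y_A$ lie in the same grid cell, and zero otherwise. Suppose that $U$ is disjoint from $A$, is split into $h$ independent sets, and already has estimated kernels. We estimate $p_{A\cup U}(y)$ by an estimate $\hat p_{A,U}(y)$ of

$$\mathbb E\big[H(X_A,y_A)\min\{\hat W(X,y_U),k^h\}\big].\tag{4}$$

With samples, we take the empirical mean. With queries, we split the range dyadically, as in Feldman (2017). Set

$$w_0=\min(\hat W,1),\qquad w_j=\min(\hat W,2^j)-\min(\hat W,2^{j-1})\quad(1\le j\le hJ).$$

We query each $Hw_j/(k^{|A|}2^j)$, undo the scaling, and add the answers. For empirical means the two descriptions agree.

The full estimator has three steps.

1. Remove the vertices in rounds. Each round removes all vertices with at most $D$ neighbours among those still present. This ends after $\ell\le d$ rounds.
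2. When $v$ is removed, let $U$ be its neighbours from earlier rounds, split into $r$ independent sets. Let $A=N[v]\setminus U$, so that $|A|\le D+1$. Define $\hat f_v$ as the normalization of $\hat p_{A,U}$.
3. Split $V$ into $D+1$ independent sets and output $\hat p_{\emptyset,V}$.

**Theorem 4 [Estimation on any graph]**
*Let $k$ be the largest power of two with $k^{D+r+2}\le m$. The estimator runs in polynomial time and has risk $\tilde O(n^{-1/(D+r+2)})$.*

Averaging a known Gibbs transition density over observations goes back to Ritter and Tanner (1992). Gibbs sampling from learned conditionals is used in dependency networks (Heckerman et al., 2000). Here the scan also serves to learn the conditionals of high-degree vertices, so that at most $D+1$ coordinates of an observation are ever matched to a cell of $y$.

### 3.3 Estimation on graphs of bounded degree

When degrees are small, we can estimate each $p_{N[v]}$ directly. A histogram would give the exponent $\Delta+3$. To improve it, we use the local structure of the logarithm. Say that a function has *order $b$* if it is a sum of continuous functions of at most $b$ coordinates each. Global models of this form for log-densities were studied by Stone (1994).

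Let $g$ be an $L$-Lipschitz density on $[0,1]^a$, and let $Q$ be a dyadic cube of side $s\ge1/k$. Let $E_S$ average a function on $Q$ over the coordinates outside $S$. The analysis-of-variance projection

$$\Pi=\sum_{|S|\le b}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}E_{S'}\tag{5}$$

fixes functions of order $b$ and has $L^1$ operator norm at most $3^a$. If $\log g$ has order $b$ on $Q$, then for every constant $\lambda$,

$$g=\Pi g+(I-\Pi)(g-\lambda\log g).\tag{6}$$

We solve an estimated version of this equation. For $|S|\le b$, estimate $E_Sg$ by a histogram whose boxes have side $1/k$ in the directions of $S$ and side $s$ in the others. Substituting these histograms into (5) gives $\widehat{\Pi g}$. Let $\lambda$ be the estimate for $S=\emptyset$, and put $\theta=3^{-a}/8$. Write $\bar u$ for $u$ clipped to $[(1-\theta)\lambda,(1+\theta)\lambda]$, and iterate

$$u_0=\lambda,\qquad u_{j+1}=\widehat{\Pi g}+(I-\Pi)(\bar u_j-\lambda\log\bar u_j).$$

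Set $\tilde g_s=\bar u_J$ on $Q$, or $\tilde g_s=0$ if $\lambda=0$.

The scale $s$ is suitable where $g$ has size comparable to $s$. With $K=64B/\theta$, we therefore combine the scales by

$$\hat g=\sum_{s\in\{1,1/2,\dots,1/k\}}\Lambda_s(\tilde g_s),\qquad\Lambda_s(u)=\min(u,2Ks)-\min(u,Ks).\tag{7}$$

The second estimator applies (7) to each $p_{N[v]}$ with $b=\max(\Delta,\omega)$. It normalizes the results to kernels and then performs step 3 above. We take $k$ to be the largest power of two with $k^{b+2}\le m$.

**Theorem 5 [Estimation by local fits]**

*i. The second estimator runs in polynomial time and has risk $\tilde O(n^{-1/(\max(\Delta,\omega)+2)})$.*

*ii. On any graph, suppose that $p\ge c$ for a known $c>0$. Apply the local fit to $g=p$, with $b=\omega$ and a sufficiently small fixed $s$. Then $\tilde g_s$ is computed in polynomial time and has expected error $O(n^{-1/(\omega+2)})$.*

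### 3.4 Lower bounds

Let $U$ induce a $\kappa$-connected subgraph, and let $q\ge2$. Call a distribution $\nu$ on $\mathbb Z_q^U$ *$t$-admissible* if

- any $t$ coordinates are independent and uniform, and
- any two distinct words in its support agree in fewer than $\kappa$ coordinates.

A Reed–Solomon code gives $t=\kappa$. Take a prime $q\ge|U|$, and evaluate a uniformly random polynomial of degree less than $\kappa$ at $|U|$ distinct points of $\mathbb Z_q$.

Fix an admissible $\nu$, on which constants may now also depend. For an integer $k$, choose a secret $\sigma=(\sigma_v(i))_{v\in U,\,i\in[k]}$ with entries in $\mathbb Z_q$. Let $P_\sigma$ be the law of $(i_v,w_v)_{v\in U}$, where the $i_v$ are independent and uniform on $[k]$, and

$$w_v=c_v+\sigma_v(i_v),\qquad c\sim\nu\text{ independent of }i.$$

Let $P_0$ be the uniform law on the same set. This is a planted constraint satisfaction problem of the kind studied by Feldman et al. (2018).

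To turn it into a density, divide $[0,1/(4d)]$ into $kq$ equal intervals. Put a symmetric triangular density $\beta_{i,w}$ on each. Let $\beta_*$ be the density on $[0,1]$ proportional to $\min\{1,(4dx-1)_+\}$. With $\mu=c_0/k$ for a small constant $c_0>0$, define

$$p_\sigma(x)=(1-\mu)\prod_{v\in U}\beta_*(x_v)+\mu\sum_{i,w}P_\sigma(i,w)\prod_{v\in U}\beta_{i_v,w_v}(x_v).\tag{8}$$

Coordinates outside $U$ are uniform. Define $p_0$ in the same way from $P_0$.

**Theorem 6 [Computational lower bounds]**
*Let $L\ge8d^2$ and let $\nu$ be $t$-admissible.*

*i. Every $p_\sigma$ belongs to $\mathcal P(G,L)$, and $\|p_\sigma-p_0\|_1\ge\mu$.*

*ii. Every randomized algorithm making at most $M\ge2$ queries to $\mathrm{VSTAT}(n)$ has risk at least $c\,n^{-1/(t+2)}/\log M$ on this family, for a suitable $k$.*

*iii. Let $s\ge2$ be an integer and $k\ge Cs\,n^{2/(t+3)}$. Let $T$ be a sum of square-integrable terms, each depending on at most $s$ of $n$ observations. If $T$ has mean zero and variance one under $p_0$, then $|\mathbb E_\sigma\mathbb E_{p_\sigma}T|\le1/10$ for uniform $\sigma$.*

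Part (iii) concerns the samplewise low-degree statistics of Brennan et al. (2021). These can compare observations with one another, as spectral methods do. With $t=\kappa$ and logarithmic $s$, they cannot detect a perturbation whose size is $n^{-2/(\kappa+3)}$ up to logarithms. The corresponding exponent is again of order $D$.

Like noiseless parity, the Reed–Solomon instance can be solved by Gaussian elimination, which lies outside both models. Linear structure is not needed, however: random codes also give exponents of order $D$.

**Proposition 7**
*Let $t\ge1$ and $4t+3\le\kappa$. As $q\to\infty$, with probability tending to one, $q^{2t+1}$ independent uniform words of $\mathbb Z_q^U$ support a $t$-admissible distribution.*

### 3.5 Practical issues: Dependence on the dimension

The degree of the polynomial running time depends on $G$. The proof of Theorem 4 gives the explicit error bound

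$$(Cd\log n)^{\ell+1}B\,n^{-1/(D+r+2)}\tag{9}$$

for $n\ge\ell+1$, with an absolute constant $C$. From samples, recursive evaluation of the estimate at one point takes $(dn)^{O(\ell)}$ operations.

To reduce $\ell$, replace the threshold $D$ in step 1 by $4D$. Every subgraph has average degree at most $2D$, so each round removes at least half of the remaining vertices. Hence $\ell\le1+\log_2d$. With greedy colourings the same proof gives the exponent $5D+2$. Both the prefactor and the evaluation time are then quasi-polynomial jointly in $d$ and $n$.

## 4 Comparison with the Minimax Rate

To see that the lower bound is computational, we need a benchmark with no restriction on time. Its proof controls a function on a product space through its sections. Holzman et al. (2026) develop this principle for uniform laws of large numbers.

**Proposition 8**
*If $G$ is bipartite, some estimator based on $n$ observations has risk $O(n^{-1/4}\log n)$.*

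An edge can carry an arbitrary bivariate Lipschitz density, so the minimax exponent of a bipartite graph is $4$. All the following graphs are bipartite.

| Graph | Minimax exponent | Query exponent |
|---|---|---|
| Even cycle | $4$ | $4$ |
| Square grid | $4$ | between $4$ and $5$ |
| Two-dimensional torus, even sides at least $4$ | $4$ | $6$ |
| Hypercube with $d\ge4$ vertices | $4$ | $\log_2d+2$ |
| $K_{d/2,d/2}$ with $d\ge4$ | $4$ | $d/2+2$ |

On each of them, Theorem 5(ii) attains the exponent $4$ efficiently when the density is bounded away from zero. The gaps in the table arise only when that assumption is dropped.

## 5 Conclusion

For Lipschitz Markov densities with arbitrary zeros, we determined the query exponent up to universal constant factors on every graph. We determined it exactly on non-complete regular graphs whose connectivity equals their degree. The governing parameter is the degeneracy, even where the minimax exponent is constant.

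The exact exponent for a general graph remains open. Our lower bounds are unconditional within the statistical query and low-degree models, but they do not cover all polynomial-time algorithms.

## Appendix: Proofs

We first prove Lemma 2 and two auxiliary lemmas.

**Proof of Lemma 2.** By (1), $p_{-v}f_v=p$. Each single-coordinate update therefore preserves $p$, which gives (i).

Let $Z^{(j)}$ be the state after $I_j$ is updated, and put $F_j=\prod_{v\in I_j}f_v(Z^{(j)})$. Since $I_j$ is independent, each factor involves only its own coordinate within $I_j$. As $Z^{(j)}\sim p$,

$$\mathbb EF_j=\int p\prod_{v\in I_j}f_v\le B\int\prod_{v\in I_j}f_v=B.$$

Hölder's inequality applied to $W^{1/h}=\prod_jF_j^{1/h}$ gives (ii).

For (iii), list $U$ in scan order and telescope $\hat W-W$. The term for $v$ has true kernels before $v$, the factor $\hat f_v-f_v$, and estimated kernels after $v$. Take absolute values and integrate the later coordinates in reverse order. Each contributes one. The state before the update of $v$ has law $p$, so the remaining integral is $\operatorname{err}(\hat f_v)$.

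For (iv), put $\hat g_0=\int\hat g\,dz_v$. Almost everywhere,

$$p_{N(v)}(\hat f_v-f_v)=(p_{N(v)}-\hat g_0)\hat f_v+(\hat g-p_{N[v]}).$$

Each term on the right has $L^1$ norm at most $\|\hat g-p_{N[v]}\|_1$. ∎

**Lemma 9**
*Fix the kernels used in (4), and let $\delta=\sum_{v\in U}\operatorname{err}(\hat f_v)$. If $m\ge k^{|A|+h+1}$, then*

$$\mathbb E\|\hat p_{A,U}-p_{A\cup U}\|_1\le(hJ+2)(\delta+3B/k).$$

**Proof.** Lemma 2(ii) and Markov's inequality give

$$\iint p\,W\,\mathbf 1\{W>u\}\le Bu^{-1/h}\qquad(u>0).\tag{10}$$

By Lemma 2(i), $\mathbb E[HW]$ is the average of $p_{A\cup U}$ over grid cells in the coordinates $A$. Its $L^1$ distance from $p_{A\cup U}$ is at most $L/k$. Recall that $\int H\,dy_A=1$. Truncating $W$ at $k^h$ then costs at most $B/k$ by (10), and replacing $W$ by $\hat W$ costs at most $\delta$ by Lemma 2(iii). Thus (4) has bias at most $\delta+2B/k$.

Put $N_j=k^{|A|}2^j$ and $a_j=\iint p\,w_j$. By (2) and Jensen's inequality, the expected $L^1$ error in the $j$th piece is at most

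$$\sqrt{N_ja_j/m}+N_j/m.$$

Each $w_j$ is a 1-Lipschitz function of $\hat W$. For $j\ge1$ this function is at most $u\mathbf 1\{u>2^{j-1}\}$ at $u$. Hence (10) gives $a_j\le\delta+2B2^{-j/h}$. This also holds for $j=0$, since $a_0\le1$.

For $j\le hJ$ it follows that $2^ja_j\le k^h(\delta+2B/k)$. Each of the $hJ+1$ pieces therefore contributes at most

$$\sqrt{(\delta+2B/k)/k}+1/k\le\delta+3B/k.\qquad∎$$

The next lemma is a $q$-ary version of the concentration argument of Feldman et al. (2018). We write $P\psi$ for the mean of $\psi$ under $P$.

**Lemma 10**
*There is an absolute constant $C_1$ with the following property. If $\nu$ is $t$-admissible, $\sigma$ is uniform and $2\le s\le k/C_1$, then every real function $\psi$ satisfies*

$$\|P_\sigma\psi-P_0\psi\|_{L^s(\sigma)}\le q^{|U|}(C_1s/k)^{(t+1)/2}\|\psi\|_{L^2(P_0)}.$$

**Proof.** For independent centred complex variables with $|\epsilon_i|\le1$, Hoeffding's inequality gives

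$$\Big\|\sum_ia_i\epsilon_i\Big\|_s^2\le C_1s\sum_i|a_i|^2.$$

Suppose the coefficients are random and independent of the $\epsilon_i$. Conditioning and the triangle inequality in $L^{s/2}$ give the same bound with $\|a_i\|_s^2$ on the right. By induction, a multilinear form in $j$ independent blocks of such variables has $L^s$ norm at most $(C_1s)^{j/2}$ times the Euclidean norm of its coefficients.

Let $\zeta$ be a primitive $q$th root of unity, and expand $\psi(i,w)=\sum_\xi\hat\psi(i,\xi)\zeta^{\xi\cdot w}$. Then

$$P_\sigma\psi-P_0\psi=\sum_{\xi\ne0}\big(\mathbb E_\nu\zeta^{\xi\cdot c}\big)\,\mathbb E_i\Big[\hat\psi(i,\xi)\prod_{v\in U}\zeta^{\xi_v\sigma_v(i_v)}\Big].$$

The first factor has modulus at most one. It vanishes unless the support $S$ of $\xi$ has more than $t$ elements.

The second factor is a multilinear form in the blocks $(\zeta^{\xi_v\sigma_v(j)})_{j\in[k]}$, $v\in S$. Its coefficients are $k^{-|S|}\mathbb E[\hat\psi(i,\xi)\mid i_S]$. By Jensen's inequality and Parseval's identity, their squared norm is at most $k^{-|S|}\|\psi\|_{L^2(P_0)}^2$. Apply the multilinear bound and sum over $\xi$. ∎

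**Proof of Theorem 4.** Lemma 9 applies in step 2 because $|A|+r+1\le D+r+2$. It applies in step 3 because $A=\emptyset$ and $h=D+1$.

Let $b_j$ be $3B/k$ plus the sum of $\mathbb E\operatorname{err}(\hat f_v)$ over the first $j$ rounds. Conditioning on earlier rounds and using Lemmas 9 and 2(iv), we get

$$b_j\le\big(1+2d(rJ+2)\big)b_{j-1},\qquad b_0=3B/k.$$

The final error is at most $((D+1)J+2)b_\ell$. Both $rJ$ and $(D+1)J$ are at most $\log_2n$. Moreover, $k\ge m^{1/(D+r+2)}/2$ and $m\ge\lfloor n/(\ell+1)\rfloor$. This proves (9).

By induction, all estimated functions are constant on grid cells. There are at most $k^d$ cells, so the functions can be tabulated with polynomially many queries and operations. ∎

**Proof of Theorem 5.** We first analyse one cube $Q$. Write $\|\cdot\|_Q$ for the $L^1$ norm under the uniform law on $Q$, and $\gamma$ for the average of $g$ on $Q$.

The map $u\mapsto\bar u-\lambda\log\bar u$ is $\theta/(1-\theta)$-Lipschitz, and $(3^a+1)\theta/(1-\theta)\le1/2$. Suppose that $\log g$ has order $b$ on $Q$ and that $|g-\lambda|\le\theta\lambda$ there. Subtracting (6) from the iteration gives

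$$\|u_{j+1}-g\|_Q\le\|\widehat{\Pi g}-\Pi g\|_Q+\tfrac12\|u_j-g\|_Q.$$

We have $\|u_0-g\|_Q\le B$, and the final clipping does not increase the error. Thus

$$\|\tilde g_s-g\|_Q\le2\|\widehat{\Pi g}-\Pi g\|_Q+B/k.\tag{11}$$

*Part (i).* Let $g=p_{N[v]}$, so that $a\le b+1$. We claim that $\log g$ has order $b$ on every cube with $\gamma>Ls$.

On such a cube $g$ is positive, so the claim is immediate if $a\le b$. Otherwise $a=b+1>\omega$, and $v$ has two non-adjacent neighbours $u,u'$. Since $\gamma>Ls$, there are $x\in Q$ and $z\in[0,1]^{V\setminus N[v]}$ with $p(x,z)>Ls$. Hence $p(\cdot,z)>0$ on $Q$, and all marginals are positive at the corresponding points. With $z$ fixed, (1) gives

$$g=\frac{p_{N(v)}\,p_{-u}\,p_{-u'}}{p_{-v}\,p_{-uu'}}\quad\text{on }Q.$$

Each factor omits a coordinate of $N[v]$, which proves the claim.

Every histogram box at scale $s$ has volume at least $k^{-b}s$. Since $m\ge k^{b+2}$, (2) shows that a box on which $g$ has average $\gamma_0$ has expected density error at most

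$$\big(\sqrt{\gamma_0/s}+1\big)/k.\tag{12}$$

Replacing $E_Sg$ by its box averages costs a further $L/k$.

Put $\tau=Ks$ and $\gamma'=\max(\gamma,\tau)$. On $Q$ we have $|g-\gamma|\le Ls\le\theta\tau/64$. By (12) and Markov's inequality, the event $|\lambda-\gamma|>\theta\gamma'/64$ has probability at most $C/(ks)$. As $0\le\Lambda_s\le Ks$, this event contributes at most $C/k$ to $\mathbb E\|\Lambda_s(\tilde g_s)-\Lambda_s(g)\|_Q$. Outside it there are three cases.

- If $\gamma<\tau/2$, both $g$ and $\tilde g_s$ are at most $\tau$. Their images under $\Lambda_s$ agree.
- If $\gamma>4\tau$, both are at least $2\tau$. Their images again agree.
- Otherwise $\gamma>Ls$, $\lambda\ge\gamma/2$, and $|g-\lambda|\le\theta\gamma/16\le\theta\lambda$. So (11) applies. All box averages are at most $5Ks$, so by (12) the right side of (11) has expectation at most $C/k$.

Since $\Lambda_s$ is 1-Lipschitz, each scale contributes at most $C/k$ to the error of (7). Also $|g-\sum_s\Lambda_s(g)|\le K/k$. Therefore $\mathbb E\|\hat g-g\|_1\le C(J+1)/k$.

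Now apply Lemma 2(iv), and then Lemma 9 with $A=\emptyset$ and $h=D+1$. Its condition holds because $D+2\le b+2$. The risk is $O((J+1)^2/k)$.

*Part (ii).* By the Hammersley–Clifford theorem (Lauritzen, 1996, Theorem 3.9), the logarithm of a positive continuous Markov density is a sum of continuous clique functions. So $\log p$ has order $\omega$.

Fix a dyadic $s$ with $Ls\le\theta c/64$, and let $n$ be large enough that $k\ge1/s$. All boxes have volume at least $k^{-\omega}s^d$, so all expected histogram errors are $O(1/k)$. The event $|\lambda-\gamma|>\theta\gamma/64$ has probability $O(1/k)$, and $\tilde g_s\le2s^{-d}$ always holds. Outside this event (11) applies. The total error is $O(1/k)$.

In both parts, the computation consists of polynomially many queries and operations on tables with at most $k^d$ entries. ∎

**Proof of Theorem 6.** *Part (i).* Put $h_{v,c}=k^{-1}\sum_{i\in[k]}\beta_{i,c+\sigma_v(i)}$ for $c\in\mathbb Z_q$, and $h_{v,*}=\beta_*$. Then $p_\sigma$ is a mixture of the product densities $\prod_{v\in U}h_{v,c_v}(x_v)$. The word $c$ ranges over the support of $\nu$ and the extra word $(*,\dots,*)$. For each $v$, the supports of the $h_{v,c}$ overlap only in null sets, so $X_v$ determines $c_v$. Any $\kappa$ coordinates in $U$ therefore determine the mixture component.

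It suffices to check the Markov property for partitions $(A,S,A')$ of $V$ with no edge between $A$ and $A'$. If $|S\cap U|\ge\kappa$, then $X_S$ determines the component, and the conditional law is a product. Otherwise $U\setminus S$ is connected and lies on one side, say in $A$. Then $X_{A'}$ is independent of all other coordinates.

We have $\|\beta_*\|_\infty^d=(1-3/(8d))^{-d}\le8/5$, and $\beta_*$ has Lipschitz constant $4d\|\beta_*\|_\infty$. The first term of (8) thus has Lipschitz constant at most $6.4d^2$. The other $h_{v,c}$ are bounded by a constant and are $O(k)$-Lipschitz. For small $c_0$ the second term is therefore 1-Lipschitz, and $p_\sigma\in\mathcal P(G,L)$.

The support of $\nu$ has at most $q^\kappa\le q^{|U|-1}$ words, so $P_0(\operatorname{supp}P_\sigma)\le1/2$. The bumps are disjoint, so $\|p_\sigma-p_0\|_1=\mu\|P_\sigma-P_0\|_1\ge\mu$. Likewise, a fixed $(i,w)$ lies in the support of $P_{\sigma'}$ with probability at most $1/2$ when $\sigma'$ is uniform. For independent uniform secrets this gives

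$$\mathbb E\|p_\sigma-p_{\sigma'}\|_1\ge\mu,\qquad\|p_\sigma-p_{\sigma'}\|_1\le2\mu.\tag{13}$$

*Part (ii).* Set $s=\log_2(8M)$ and $k=\lceil Cs\,n^{1/(t+2)}\rceil$. For large $C$ we have $s\le k/C_1$ and

$$\eta:=4\mu q^{2|U|}(C_1s/k)^{t+1}\le1/(8n).$$

Fix a query $\phi$, with means $a_0$ under $p_0$ and $a_\sigma$ under $p_\sigma$. Replacing $\phi$ by $1-\phi$ if necessary, assume $a_0\le1/2$. Define

$$\psi(i,w)=\int\phi(x)\prod_{v\in U}\beta_{i_v,w_v}(x_v)\,dx\in[0,1].$$

Then $a_\sigma-a_0=\mu(P_\sigma\psi-P_0\psi)$ and $\mu P_0\psi^2\le a_0$. By Lemma 10 and Markov's inequality, with probability at least $1-2^{-s}$ the difference $\delta=|a_\sigma-a_0|$ satisfies $\delta^2\le\eta a_0$.

On this event $\delta\le1/4$, so $a_\sigma\le3/4$. From $\delta^2\le\eta(a_\sigma+\delta)$ we obtain

$$\delta\le\max\{2\eta,\sqrt{2\eta a_\sigma}\}\le\max\Big\{1/n,\sqrt{a_\sigma(1-a_\sigma)/n}\Big\}.$$

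Thus $a_0$ is a valid answer under $p_\sigma$.

Use the oracle that returns $a_0$ whenever it is valid, and the true mean otherwise. Fix the algorithm's random seed. When all answers are those of $p_0$, it makes a fixed list of at most $M$ queries and outputs a fixed function $g$. Call $\sigma$ *good* if all these answers are valid under $p_\sigma$. This has probability at least $7/8$, and for good $\sigma$ the output is $g$. By the triangle inequality and (13),

$$2\,\mathbb E\big[\|p_\sigma-g\|_1;\ \sigma\text{ good}\big]\ge\mathbb E\big[\|p_\sigma-p_{\sigma'}\|_1;\ \sigma,\sigma'\text{ good}\big]\ge\mu-\frac{2\mu}{4}.$$

Averaging over the seed shows that the risk is at least $\mu/4$, as required.

*Part (iii).* Let $u_\sigma=p_\sigma/p_0-1$, which has mean zero under $p_0$. The likelihood ratio of the sample is $\mathbb E_\sigma\prod_{j=1}^n(1+u_\sigma(X^{(j)}))$. On expanding the product, terms indexed by different sets of observations are orthogonal. Only sets of size between $1$ and $s$ can correlate with $T$. By Cauchy–Schwarz,

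$$|\mathbb E_\sigma\mathbb E_{p_\sigma}T|^2\le\sum_{j=1}^s\binom nj\,\mathbb E_{\sigma,\sigma'}\langle u_\sigma,u_{\sigma'}\rangle_{p_0}^{\,j}.$$

The inner product equals $\mu(P_\sigma\psi-P_0\psi)$ for $\psi=dP_{\sigma'}/dP_0\le q^{|U|}$. By Lemma 10, its $L^s$ norm is at most $\varepsilon=C'(s/k)^{(t+3)/2}$. The sum is therefore at most $e^{n\varepsilon}-1$, which is below $1/100$ when $C$ is large. ∎

**Proof of Theorem 3.** Theorems 4 and 5(i) give the upper bound. Theorem 6(ii), with the Reed–Solomon code, gives the lower bound. Statement 1 follows from $\kappa>D/4$ and $r\le D$. Statement 2 follows from $r=1$. In statement 3 we have $\kappa=\Delta$, and also $\omega\le\Delta$, because a connected $\Delta$-regular graph containing a clique of size $\Delta+1$ is complete. ∎

**Proof of Proposition 7.** Let $c_1,\dots,c_N$ be the words, with $N=q^{2t+1}$. The probability that two of them agree in $\kappa$ coordinates is at most $N^22^{|U|}q^{-\kappa}\to0$.

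Consider the space of real sums of functions of at most $t$ coordinates. Let $\varphi(c)\in\mathbb R^M$ list an orthonormal basis of it under the uniform law, so $M\le2^{|U|}q^t$. The space is translation invariant, and hence $\|\varphi(c)\|^2=M$ for every $c$. Put

$$\Gamma=\frac1N\sum_j\varphi(c_j)\varphi(c_j)^T,\qquad b=\mathbb E\varphi-\frac1N\sum_j\varphi(c_j).$$

Then $\mathbb E\|\Gamma-I\|_F^2\le M^2/N\to0$ and $M\,\mathbb E\|b\|^2\le M^2/N\to0$. With probability tending to one, the weights

$$\nu(c_j)=\big(1+\varphi(c_j)^T\Gamma^{-1}b\big)/N$$

are therefore well defined and positive. They satisfy $\sum_j\nu(c_j)\varphi(c_j)=\mathbb E\varphi$. So they sum to one, and all their $t$-coordinate marginals are uniform. ∎

**Proof of Proposition 8.** Write $p(x,y)$, with $x$ and $y$ the coordinates on the two sides of $G$. Given either side, the coordinates on the other are independent. Every section $p(\cdot,y)$ or $p(x,\cdot)$ is therefore a nonnegative $L$-Lipschitz product function bounded by $B$.

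Such a function of $j$ variables, with maximum $a>0$, equals $a^{1-j}\prod_vw_v(x_v)$. Here the $w_v$ are its one-dimensional sections through a maximizer. The map $(a,w)\mapsto a^{1-j}\prod_vw_v$ has bounded partial derivatives on the convex set $\{0\le w_v\le a\}$. Bounded univariate Lipschitz functions have sup-norm entropy $O(1/\gamma)$. Hence, for $\gamma\le1$, the sections have a sup-norm $\gamma$-net of size at most $e^{C/\gamma}$.

Draw a set $S$ of $M\ge2$ uniform points $x$. For each dyadic $\gamma\in[1/M,1]$, consider the sets $\{|u-u'|>3\gamma\}$, with $u,u'$ in the $\gamma$-net, whose volume exceeds $C'/(\gamma M)$. The probability that $S$ misses one of them is at most $\sum_\gamma e^{(2C-C')/\gamma}$, which is less than one for large $C'$. Fix an $S$ that meets them all.

Suppose that $p,p'\in\mathcal P(G,L)$ satisfy $|p(x,y)-p'(x,y)|\le1/M$ for all $x\in S$ and all $y$. For each $y$, the net approximations of their sections differ by at most $3\gamma$ on $S$. Consequently

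$$\operatorname{vol}\{x:|p(x,y)-p'(x,y)|>5\gamma\}\le C'/(\gamma M).$$

Summing over dyadic $\gamma$ gives $\|p-p'\|_1=O(\log M/M)$.

The $M$ sections $p(x,\cdot)$, $x\in S$, can be specified to accuracy $1/(2M)$ in $e^{O(M^2)}$ ways. Thus $\mathcal P(G,L)$ has an $L^1$ cover of radius $O(\log M/M)$ by $e^{O(M^2)}$ of its members.

For a cover of radius $\varepsilon$ by $N\ge2$ densities, the minimum distance estimator has risk at most $3\varepsilon+O(\sqrt{\log N/n})$ (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 7). Taking $M=\lceil n^{1/4}\rceil$ completes the proof. ∎

## References

M. Brennan, G. Bresler, S. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In *COLT*, 2021.

G. Bresler, D. Gamarnik, and D. Shah. Structure learning of antiferromagnetic Ising models. In *NIPS*, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

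R. Diestel. *Graph Theory*. Springer, 5th edition, 2017.

V. Feldman. Dealing with range anxiety in mean estimation via statistical queries. In *ALT*, 2017.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64, 2017.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47, 2018.

L. Györfi, A. Kontorovich, and R. Weiss. Tree density estimation. *IEEE Transactions on Information Theory*, 69, 2023.

D. Heckerman, D. M. Chickering, C. Meek, R. Rounthwaite, and C. Kadie. Dependency networks for inference, collaborative filtering, and data visualization. *JMLR*, 1, 2000.

R. Holzman, S. Moran, and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

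H. K. Kwon, D. Kim, I. Ohn, and M. Chae. Nonparametric estimation of a factorizable density using diffusion models. arXiv preprint, 2025.

S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

H. Liu, M. Xu, H. Gu, A. Gupta, J. Lafferty, and L. Wasserman. Forest density estimation. *JMLR*, 12, 2011.

W. Mader. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend grosser Kantendichte. *Abh. Math. Sem. Univ. Hamburg*, 37, 1972.

J. Moussouris. Gibbs and Markov random systems with constraints. *Journal of Statistical Physics*, 10, 1974.

C. Ritter and M. Tanner. Facilitating the Gibbs sampler: the Gibbs stopper and the griddy-Gibbs sampler. *JASA*, 87, 1992.

C. J. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics*, 22, 1994.

R. Vandermeulen, W. M. Tai, and B. Aragam. Breaking the curse of dimensionality in structured density estimation. arXiv:2410.07685, 2024a.

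R. Vandermeulen, W. M. Tai, and B. Aragam. Dimension-independent rates for structured neural density estimation. arXiv:2411.15095, 2024b.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.
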